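# The Computational Boundary of Regularization Methods in Thresholded Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimizers of penalized likelihood in a thresholded parameter space satisfy oracle inequalities once the robust spark $\kappa_c$ of the design exceeds twice the true model size $s$, for any constant $c>0$. We ask how large the robust spark must be for such guarantees to be attainable in polynomial time. The answer is a sharp boundary at $\kappa_c=\psi(c)s$, where $\psi(c)=c^{-2}$ for $c^2\le 1/2$ and $\psi(c)=4(1-c^2)$ otherwise. Above the boundary, the ordinary Lasso attains the same rates. Below it, under the randomized exponential time hypothesis, no polynomial-time method can screen the covariates, even from noiseless data. The lower bound allows $s$ to diverge arbitrarily slowly and the dimensionality to grow exponentially with the sample size. In particular, the condition $\kappa_c>2s$ suffices for computation when $c>2^{-1/2}$ and does not when $c<2^{-1/2}$.

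*Running title*: Computational Boundary of Regularization Methods

## 1 Introduction

Regularization is the standard tool for fitting sparse models with more covariates than observations, and its theory is of two kinds. The first concerns estimators that can be computed, such as the Lasso and local solutions for concave penalties. It typically rests on a restricted eigenvalue condition (Bickel, Ritov and Tsybakov, 2009; Fan, Xue and Zou, 2014). The second concerns global minimizers and needs less. Fan and Lv (2013) proved oracle inequalities for global minimizers in a thresholded parameter space, assuming of the design only that its robust spark satisfies $\kappa_c>2s$. They also showed that a computed solution inherits these properties if, among other requirements, its residual is nearly uncorrelated with every covariate. This raises a natural question: at what size of the robust spark can some efficient algorithm be guaranteed to match the global minimizer?

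On the positive side, Oliveira (2013) used Maurey's empirical method to pass from sparse eigenvalues to restricted eigenvalues. Lecué and Mendelson (2017, Theorem B) deduced that $L_1$-minimization recovers all $s$-sparse vectors when $\kappa_c$ exceeds about $4s/c^2$. Sharp constants for $L_1$-minimization are known under two-sided restricted isometry conditions (Cai and Zhang, 2014). Such results do not limit other algorithms.

On the negative side, sparse fitting is NP-hard for unrestricted designs (Natarajan, 1995). Zhang, Wainwright and Jordan (2014) found a computational gap in prediction that grows as the restricted eigenvalue vanishes. Gupte, Vafa and Vaikuntanathan (2024) obtained identifiable but ill-conditioned hard instances from lattice problems. Buhai, Ding and Tiegel (2024) proved lower bounds for correlated Gaussian designs from an average-case conjecture on negatively spiked sparse principal components. Most recently, Lin, Mirrokni and Woodruff (2026) showed, under the small-set expansion hypothesis, that the support size in approximate sparse least squares cannot be bounded by a sublinear power of the condition number times the target sparsity. Their designs have full column rank, so their difficulty comes from the residual and disappears in a noiseless, correctly specified model. None of these works locates a threshold in the robust spark.

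In this paper we determine that threshold, with its exact constant, for every $c$. The main contribution is the lower bound. It rests on a standard worst-case hypothesis, applies to correctly specified models, and excludes even sure screening in the sense of Fan and Lv (2008). For exponentially growing dimensionality, it covers every diverging model size allowed by Fan and Lv (2013). The matching upper bound refines Maurey's argument and removes the factor 4 above. Since the ordinary Lasso attains the boundary, no efficient algorithm for a concave penalty can improve on it.

Section 2 describes the setting, and Section 3 states the results. The hard designs are constructed in Section 4, and Section 5 discusses the scope of the conclusions. Proofs are in the Appendix.

## 2 Robust spark and thresholded parameter space

Consider a generalized linear model with canonical link and negative log-likelihood
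$$L_n(\beta)=-n^{-1}\{y^TX\beta-\mathbf 1^Tb(X\beta)\},$$
where $b$ acts componentwise. The $n\times p$ design $X$ is deterministic, $n<p$, and every column has $L_2$-norm $n^{1/2}$. The true coefficient vector $\beta_0$ has support $\alpha_0$ of size $s$. Write $\varepsilon=y-Ey$ and $\lambda=c_0\sqrt{(\log p)/n}$. Let $\mathrm{FS}(\beta)$ count the indices $j$ with $\mathrm{sgn}(\beta_j)\ne\mathrm{sgn}(\beta_{0,j})$.

**Definition 1 (Robust spark; Zheng, Fan and Lv, 2014).** For $c\in(0,1)$, $\kappa_c$ is the least number of nonzero components of a vector $v$ with $n^{-1/2}\|Xv\|_2<c\|v\|_2$.

The thresholded parameter space is
$$\mathcal B_{\tau,c}=\{\beta:\ \|\beta\|_0<\kappa_c/2,\ \text{and } \beta_j=0\text{ or }|\beta_j|\ge\tau\text{ for each }j\}.$$
A *global minimizer* is a minimizer of $L_n(\beta)+\sum_jp_\lambda(|\beta_j|)$ over this set. The penalty is increasing, concave and differentiable, with $p_\lambda(0)=0$ and $p_\lambda'(0+)$ a constant multiple of $\lambda$.

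**Definition 2 (Boundary).** For $t>0$ and $c\in(0,1)$, let
$$\phi(t)=\begin{cases}1-t/4,&t\le2,\\ 1/t,&t\ge2,\end{cases}\qquad \psi(c)=\begin{cases}c^{-2},&c^2\le1/2,\\ 4(1-c^2),&c^2\ge1/2.\end{cases}$$

The function $\phi$ is continuous and strictly decreasing, and $\phi(\psi(c))=c^2$. It enters both halves of our argument through the elementary identity
$$\max\Big\{\frac{t_1t_2}{t_1+t_2}:\ 0<t_1\le1,\ t_2>0,\ t_1+t_2\le t\Big\}=1-\phi(t).\tag{1}$$
The maximum is attained at $t_1=\min(1,t/2)$ and $t_2=t-t_1$.

## 3 Computational boundary of regularization methods

### 3.1 Technical conditions

We regard $n$ and $s$ as functions of $p$, computable in time polynomial in $p$.

**Condition 1 (Error tail).** The event $\mathcal E=\{\|n^{-1}X^T\varepsilon\|_\infty\le\lambda/2\}$ has probability $1-O(p^{-c_1})$ for a constant $c_1>0$.

**Condition 2 (Bounded variance).** There is a constant $c_2>0$ with $c_2\le b''\le c_2^{-1}$ on $\mathbb R$.

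**Condition 3 (Dimensionality and model size).** For some $a\in(0,1)$, $\log p=O(n^a)$ and $s=o(n^{1-a})$. Moreover, $s\to\infty$ and $\log s\le(\log p)^{1/5}$.

**Condition 4 (Randomized exponential time hypothesis).** For some $\gamma_0>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas on $N$ variables in time $O(2^{\gamma_0N})$.

Conditions 1 and 2 and the first sentence of Condition 3 come from Fan and Lv (2013). The bound on $\log s$ holds automatically for large $p$ when $\log p\asymp n^a$. Polynomially growing dimensionality is also allowed.

Suppose that Conditions 1–3 hold, that $\kappa_c>2s$, and that $\lambda=o(\tau)$ with $\tau<\min_{j\in\alpha_0}|\beta_{0,j}|$. Theorem 1 of Fan and Lv (2013) then shows that, with probability $1-O(p^{-c_1})$, every global minimizer $\beta$ satisfies
$$\|\beta-\beta_0\|_1\le Cs\lambda,\qquad \|\beta-\beta_0\|_2\le Cs^{1/2}\lambda,\qquad n^{-1/2}\|X(\beta-\beta_0)\|_2\le Cs^{1/2}\lambda,\tag{2}$$
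$$\mathrm{FS}(\beta)\le Cs\lambda^2/\tau^2.\tag{3}$$
These bounds are our benchmark.

In statements about algorithms, a design is presented as an integer matrix whose columns are understood to be rescaled to norm $n^{1/2}$. Mean vectors are rational, and Gaussian responses are rounded to polynomially many binary digits.

### 3.2 Oracle inequalities above the boundary

Let $\widetilde\beta$ minimize $L_n(\beta)+A\lambda\|\beta\|_1$ over $\mathbb R^p$. Let $\bar\beta$ be obtained by moving each component of $\widetilde\beta$ to a nearest point of $\{0\}\cup\{z:|z|\ge\tau\}$.

**Theorem 1 (Oracle inequalities).** *Assume that Conditions 1–2 hold, $s\to\infty$, and $\kappa_c>(1+\epsilon)\psi(c)s$ for some constants $c\in(0,1)$ and $\epsilon>0$. There are constants $A$ and $C$ such that, with probability $1-O(p^{-c_1})$:*

*(a) (Estimation and prediction losses). The estimator $\widetilde\beta$ satisfies (2).*

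*(b) (False signs). If $0<\tau\le\min_{j\in\alpha_0}|\beta_{0,j}|$, then $\bar\beta$ satisfies (3) and the first two bounds in (2).*

Suppose that the hypotheses of the benchmark also hold and $s^{1/2}\lambda=o(\tau)$. By (3), $\bar\beta$ and every global minimizer then have the signs of $\beta_0$ with high probability. For the $L_1$-penalty, the global minimizer itself is therefore obtained from a second convex program, in $s$ variables with prescribed signs.

### 3.3 Impossibility of screening below the boundary

**Theorem 2 (No screening).** *Assume that Conditions 3–4 hold, and fix $\epsilon\in(0,1/2)$. Let $\mathcal H_p$ consist of the pairs $(X,\beta_0)$ such that $\beta_0$ has $s$ nonzero components, all in $[1,2]$, and*
$$\kappa_c>(1-\epsilon)\psi(c)s\quad\text{for every }c\in[\epsilon,1-\epsilon].\tag{4}$$
*No randomized polynomial-time algorithm has the following property for all large $p$ and all $(X,\beta_0)\in\mathcal H_p$: given $X$ and $X\beta_0$, it returns with probability at least $\epsilon$ a set of at most $\exp(\sqrt{\log p})$ covariates that contains at least $\log s$ true ones.*

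When $\log p\asymp n^a$, the permitted output is larger than any power of $n$, and it need only contain a vanishing fraction of the true model. Since (4) holds at all levels $c$ at once, combining lower bounds on the robust spark at several fixed levels does not move the boundary.

### 3.4 Global minimizers and computable solutions

**Theorem 3 (Separation).** *Assume that Conditions 3–4 hold. Fix $c<2^{-1/2}$, $t\in[2,c^{-2})$ and $\epsilon\in(0,1)$. Consider the linear models with $N(0,I_n)$ errors, $\kappa_c>ts$, and $s$ nonzero coefficients, all in $[1,2]$. Take $\tau=1/2$ and $c_0$ sufficiently large.*

*(a) (Global minimizers). In these models, with probability tending to one, every global minimizer has no false signs and satisfies (2).*

*(b) (Computable solutions). For every randomized polynomial-time estimator $\widehat\beta$ and infinitely many $p$, there is such a model in which, with probability at least $1-\epsilon$,*
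$$\mathrm{FS}(\widehat\beta)>s-\log s\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|_2^2>(1-\epsilon)\|\beta_0\|_2^2.$$

Thus the global minimizer is consistent, while in the worst case every efficient estimator is about as poor as the zero vector. If $\widehat\beta\in\mathcal B_{\tau,c}$, Definition 1 also gives $n^{-1}\|X(\widehat\beta-\beta_0)\|_2^2\ge c^2(1-\epsilon)s$ on the event in (b). In contrast, $\psi(c)<2$ for $c>2^{-1/2}$, and Theorem 1 then applies whenever $\kappa_c>2s$.

## 4 Construction of hard designs

We encode a satisfying assignment as a bivariate polynomial over a finite field. The covariates are candidate restrictions of this polynomial to strips, and the observations compare overlapping restrictions. The encoding uses standard devices from probabilistically checkable proofs: comparison along axis-parallel lines (Arora and Safra, 1998), division by a vanishing polynomial (Ben-Sasson and Sudan, 2008), and vector-valued symbols over a small field (Guruswami et al., 2024). The additional task here is to control every real linear combination of $O(s)$ covariates with the exact constant.

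For large $s$, put
$$Q=\lfloor s/2\rfloor,\qquad D=\lceil(\log_2Q)^{1/3}\rceil,\qquad r=D^3,\qquad k=D^4,\qquad h=42D,$$
so that $2^{(D-1)^3}<Q\le2^r$. Let $\mathbb F$ be a field of prime order $q\in[400k^2,800k^2]$, and write $[k]=\{1,\dots,k\}$.

### 4.1 Tables and windows

Consider a 3-CNF formula with $M\ge k$ clauses in which every variable occurs, and set $m=\lceil36M/k^2\rceil$. A *table* is a map $F:\mathbb F^2\to\mathbb F^{5m}$ whose components are polynomials of degree less than $3k$ in each variable.

**Proposition 1 (Encoding).** *With probability at least $1-k^22^{-m}$, one can construct in polynomial time a horizontal test, which reads only $\xi$ and $F(\xi,\cdot)$, and a vertical test, which reads only $\zeta$ and $F(\cdot,\zeta)$, such that:*

*(a) For a fixed table, each test is a system of polynomial equations of degree less than $10k$ in $\xi$, respectively $\zeta$.*

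*(b) The tables that pass both tests everywhere are in bijection with the satisfying assignments.*

*Evaluating a test and reading the assignment from a table take polynomial time.*

Draw *windows* $I_1,\dots,I_Q\subset\mathbb F$ independently, each being the set of values of $r$ independent uniform elements of $\mathbb F$.

**Proposition 2 (Windows).** *With probability $1-o(1)$, the following hold for univariate polynomials over $\mathbb F$ of degree less than $10k$.*

*(a) No nonzero polynomial vanishes on $h$ windows with distinct indices. In particular, any $h$ such windows cover at least $10k$ points.*

*(b) There are no polynomials $f_1,\dots,f_h,f_1',\dots,f_h'$ and $h^2$ distinct indices $j_{\mu\nu}$ such that, for all $\mu,\nu\in[h]$, the difference $f_\mu-f'_\nu$ is nonzero and vanishes on $I_{j_{\mu\nu}}$.*

### 4.2 Strips and their incidence matrix

A *horizontal strip* is a pair $(i,f)$ with $i\in[Q]$ and $f:I_i\times\mathbb F\to\mathbb F^{5m}$, such that each $f(\xi,\cdot)$ has degree less than $3k$ and passes the horizontal test at $\xi$. *Vertical strips* $(j,f)$ are defined likewise on $\mathbb F\times I_j$, using the vertical test.

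A *patch* at position $(i,j)$ is a map $I_i\times I_j\to\mathbb F^{5m}$, labelled by that position. A horizontal strip of index $i$, or a vertical strip of index $j$, *contains* the patch if it restricts to it. Each strip contains exactly $Q$ patches, at most one per position. By Proposition 2(a), distinct strips share fewer than $h$ patches.

Let $Z_0$ have one row per patch and one column per strip. The entry is $1$ if a horizontal strip contains the patch, $-1$ if a vertical strip does, and $0$ otherwise. For a constant $\rho\in(0,1)$, obtain $Z_1$ by appending $g=\lceil1/\rho\rceil$ rows of ones. Every column of $Z_1$ has squared norm $Q+g$.

Suppose that the formula has exactly one satisfying assignment, with table $F_0$. The restrictions of $F_0$ form a set $S$ of $2Q$ *true strips*. At each position, one true horizontal strip cancels one true vertical strip. Hence
$$Z_1\mathbf 1_S=(0,\dots,0,\,2Q,\dots,2Q)^T,\tag{5}$$
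a vector that can be written down without knowing the assignment.

**Proposition 3 (Sparse eigenvalues).** *Assume that the conclusions of Propositions 1–2 hold and the formula has exactly one satisfying assignment. Fix $t_0\ge1$. If $s$ is large enough in terms of $\rho$ and $t_0$, then for every $t\in(0,t_0]$,*
$$\|Z_1v\|_2^2\ge Q\{\phi(t)-5\rho\}\|v\|_2^2\quad\text{whenever }\|v\|_0\le ts.$$

On sparse vectors, the Gram matrix of $Z_0$ is nearly bounded below by a multiple of the identity with one negative spike, in the direction $\mathbf 1_S$. The rows of ones force a vector near this direction to spend part of its support on other covariates. Identity (1) gives the best way to divide the support.

## 5 Discussions

The robust spark plays two roles. Any constant $c$ with $\kappa_c>2s$ makes the global minimizers accurate, whereas efficient estimation requires $\kappa_c$ to pass $\psi(c)s$. The boundary is the same for polynomially and exponentially growing dimensionality, and a convex method attains it.

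The lower bound is conditional on Condition 4 and concerns the worst design. Gaussian designs with covariance eigenvalues bounded away from zero have $\kappa_c$ at least of order $n/\log p$ (Fan and Lv, 2013), and so lie far above the boundary. We have not treated the critical window $\kappa_c=(1+o(1))\psi(c)s$, and Theorem 2 does not cover model sizes with $\log s>(\log p)^{1/5}$.

## Appendix A: Technical details on Condition 4

We use two published results.

1. If, for every $\gamma>0$, a randomized $O(2^{\gamma N})$-time algorithm decides 3-CNF formulas promised to have at most one satisfying assignment, then Condition 4 fails (Calabro et al., 2008).
2. For each $\gamma>0$, a 3-CNF formula can be written in time $2^{\gamma N}N^{O(1)}$ as a disjunction of at most $2^{\gamma N}$ 3-CNF formulas on the same variables, each with $O_\gamma(N)$ clauses (Impagliazzo, Paturi and Zane, 2001).

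If the original formula has exactly one solution, so does one of these sparse formulas. To contradict Condition 4, it therefore suffices to do the following for every small $\gamma$. Given a formula with $O_\gamma(N)$ clauses and exactly one solution, find that solution with probability bounded away from zero in time $O(2^{C\gamma N})$, where $C$ does not depend on $\gamma$. On other inputs the procedure is stopped at its time limit, and only verified assignments are accepted.

## Appendix B: Proofs of main results

### B.1 Lemma 1 and its proof

The next lemma refines the argument of Oliveira (2013) and Lecué and Mendelson (2017) by sampling the true and noise covariates separately.

**Lemma 1.** *Let $s\ge2$, and let $s_1\le s$ and $s_2$ be positive integers with $s_1+s_2<\kappa_c$. If $\delta=u+w$, with $u$ supported on $\alpha_0$ and $w$ on its complement, then*
$$n^{-1}\|X\delta\|_2^2\ge\Big\{1-\frac{(1-c^2)s+1}{s_1}\Big\}\|u\|_2^2+c^2\Big(1-\frac1{s_2}\Big)\|w\|_2^2-\frac{1-c^2}{s_2}\|w\|_1^2 .$$

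*Proof.* Put $G=n^{-1}X^TX$ and $H=G-c^2I$. The diagonal entries of $H$ equal $1-c^2$, and $v^THv\ge0$ whenever $\|v\|_0<\kappa_c$.

Let $\tilde u$ be $s/s_1$ times the restriction of $u$ to a uniformly random $s_1$-subset of $\alpha_0$. Independently, let $\tilde w$ be the average of $s_2$ independent vectors, each equal to $\|w\|_1\mathrm{sgn}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Set $\tilde w=0$ if $w=0$. Both vectors are unbiased, and their sum has fewer than $\kappa_c$ nonzero components. Therefore
$$0\le E(\tilde u+\tilde w)^TH(\tilde u+\tilde w)=\delta^TH\delta+\Delta_1+\Delta_2,$$
where $\Delta_1=E\tilde u^TH\tilde u-u^THu$ and $\Delta_2=E\tilde w^TH\tilde w-w^THw$. Direct calculation and $G\succeq0$ give
$$\Delta_1=\Big(\frac s{s_1}-1\Big)(1-c^2)\|u\|_2^2-\frac{s-s_1}{s_1(s-1)}(u^TGu-\|u\|_2^2)\le\Big\{\Big(\frac s{s_1}-1\Big)(1-c^2)+\frac1{s_1}\Big\}\|u\|_2^2,$$
$$\Delta_2=\frac{(1-c^2)\|w\|_1^2-w^THw}{s_2}\le\frac{(1-c^2)\|w\|_1^2+c^2\|w\|_2^2}{s_2}.$$
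Substituting $\delta^TH\delta=\delta^TG\delta-c^2\|u\|_2^2-c^2\|w\|_2^2$ proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $t=(1+\epsilon)\psi(c)$, let $(t_1,t_2)$ attain the maximum in (1), and take $s_i=\lfloor t_is\rfloor$. Since $\phi(t)<c^2$,
$$(1-c^2)\Big(\frac s{s_1}+\frac s{s_2}\Big)\longrightarrow\frac{1-c^2}{1-\phi(t)}<1.$$
By Lemma 1 and $\|u\|_1^2\le s\|u\|_2^2$, there are constants $K>1$ and $c'>0$ such that, for large $s$,
$$n^{-1}\|X\delta\|_2^2\ge c'\|\delta\|_2^2\quad\text{whenever }\|w\|_1\le K\|u\|_1.\tag{6}$$

Choose $A\ge1$ with $(2A+1)/(2A-1)\le K$, and work on $\mathcal E$. Suppose that the Lasso objective at $\beta_0+\delta$ is no larger than at $\beta_0$. Taylor's theorem and Condition 2 give
$$\frac{c_2}{2n}\|X\delta\|_2^2\le(A+\tfrac12)\lambda\|u\|_1-(A-\tfrac12)\lambda\|w\|_1.$$
Thus (6) applies, and the right side is at most $(A+\frac12)\lambda s^{1/2}\|\delta\|_2$. This yields the last two bounds in (2). The first follows from $\|\delta\|_1\le(1+K)s^{1/2}\|\delta\|_2$. In particular the sublevel set is compact, so $\widetilde\beta$ exists, and (a) is proved.

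Each $\beta_{0,j}$ belongs to the set onto which we round, so $|\bar\beta_j-\beta_{0,j}|\le2|\widetilde\beta_j-\beta_{0,j}|$. Each false sign contributes at least $\tau^2$ to $\|\bar\beta-\beta_0\|_2^2$. This proves (b). ∎

### B.3 Proof of Proposition 1

Divide the clauses into $k$ groups of size at most $2M/k$, and assign each variable independently to one of $k$ equally likely classes. Cell $(i,j)\in[k]^2$ holds the variables of class $j$ that occur in group $i$. Its size is binomial with mean at most $6M/k^2\le m/6$. By Chernoff's bound, all cells have size at most $m$ with probability at least $1-k^22^{-m}$.

Give each cell $m$ unknowns in $\mathbb F$: a copy of each of its variables, and dummies. On the cells $(i,\cdot)$, require that copies lie in $\{0,1\}$, dummies vanish, and the clauses of group $i$ hold. On the cells $(\cdot,j)$, require that copies of the same variable agree. Each of these $2k$ systems has at most $2km$ equations, of degree at most three. Their joint solutions are in bijection with the satisfying assignments. Pad each system with trivial equations, and write the system on $(i,\cdot)$ as $P_{i,l}=0$ for $l\in[k]$, where $P_{i,l}$ takes values in $\mathbb F^{2m}$.

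Write a table as $F=(W,U,V)$, with $m$, $2m$ and $2m$ components. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials of $[k]\subset\mathbb F$, and let $\omega(\xi)=\prod_{i=1}^k(\xi-i)$. The horizontal test requires that $W(\xi,\cdot)$ and $U(\xi,\cdot)$ have degree less than $k$, and that
$$\sum_{i=1}^k\ell_i(\xi)\,P_{i,l}\big(W(\xi,1),\dots,W(\xi,k)\big)=\omega(\xi)\,U(\xi,l),\qquad l\in[k].\tag{7}$$
The vertical test is symmetric, with $V$ in place of $U$ and the systems on $(\cdot,j)$. For a fixed table, these are polynomial equations of degree at most $k-1+3(3k-1)<10k$. This proves (a).

Suppose that a table passes everywhere. Since $q>10k$, the equations are polynomial identities. Hence $W$ has degree less than $k$ in each variable and is determined by its values on $[k]^2$. Putting $\xi=i$ in (7), and likewise in the vertical test, shows that these values solve all the systems. Then $U$ and $V$ are determined by division and interpolation.

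Conversely, interpolate a solution to obtain $W$. The left side of (7) vanishes on $[k]$ and has degree at most $4(k-1)$. Its quotient by $\omega$ has degree less than $3k$, and interpolation in $l$ defines $U$. The same construction gives $V$. This proves (b). ∎

### B.4 Proof of Proposition 2

A nonzero polynomial of degree less than $10k$ vanishes on a given window with probability at most
$$(10k/q)^r\le2^{-r}q^{-r/2}\le Q^{-1}q^{-r/2}.$$
Windows with distinct indices are independent, and $rh=42k$. Take a union bound over polynomials and indices. Part (a) fails with probability at most $q^{10k-rh/2}=q^{-11k}$, and part (b) with probability at most $q^{20kh-rh^2/2}=q^{-kh}$. The covering statement follows because any set of fewer than $10k$ points is annihilated by a nonzero polynomial of degree less than $10k$. ∎

### B.5 Lemma 2 and its proof

Fix a constant $L\ge1$ and a set $T$ of at most $LQ$ strips. Put $B=hL/\rho$. Call a patch *light* if at most $B+1$ strips of $T$ contain it, and *heavy* otherwise. The use of complete bipartite subgraphs for axis-parallel tests with low agreement appears in Chiesa, Manohar and Shinkar (2020). We must also handle many strips with the same index.

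**Lemma 2.** *Under the assumptions of Proposition 3, for $s$ large in terms of $L$ and $\rho$, at most $\rho^2Q^2/h^2$ ordered pairs of distinct strips in $T$, not both true, share a light patch.*

*Proof.* Suppose otherwise. Classifying pairs by the orientations of their two members gives a set $\mathcal P$ of at least $\rho^2Q^2/(4h^2)$ such pairs, all of one type. In particular, $|T|\ge\rho Q/(2h)$. Color each pair by the position of one light patch that it shares. A strip has at most one patch per position, so it has at most $B$ partners of each color.

Draw $\sigma_1,\dots,\sigma_h,\sigma'_1,\dots,\sigma'_h$ independently and uniformly from $T$. By two applications of Jensen's inequality, all $h^2$ pairs $(\sigma_\mu,\sigma'_\nu)$ lie in $\mathcal P$ with probability at least
$$(|\mathcal P|/|T|^2)^{h^2}\ge\{\rho/(2hL)\}^{2h^2}=\exp\{-O(D^2\log D)\}.$$
Given two different index pairs, the second involves a draw that the first does not. Conditioning on all other draws shows that both pairs lie in $\mathcal P$ with the same color with probability at most $B/|T|$. Some color is thus repeated with probability at most
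$$h^4B/|T|\le D^{O(1)}2^{-(D-1)^3}.$$
For large $D$, this is smaller than the preceding lower bound. Hence there is a choice in which all $h^2$ pairs lie in $\mathcal P$ and have distinct colors.

*Case 1: equal orientations.* By symmetry, assume that all strips are horizontal. Sharing patches forces a common index $i$, so the colors are $(i,j_{\mu\nu})$ with distinct $j_{\mu\nu}$. Regard each strip as a vector of univariate polynomials indexed by $I_i\times[5m]$. Each difference $\sigma_\mu-\sigma'_\nu$ is nonzero and vanishes on $I_{j_{\mu\nu}}$. A uniformly random linear combination of the coordinates annihilates a given difference with probability at most $1/q$. Since $h^2<q$, some combination annihilates none of them. This contradicts Proposition 2(b).

*Case 2: opposite orientations.* Assume that $\sigma_\mu$ is horizontal with index $i_\mu$, and $\sigma'_\nu$ is vertical with index $j_\nu$. The colors $(i_\mu,j_\nu)$ are distinct, so the $i_\mu$ are distinct and so are the $j_\nu$. By Proposition 2(a), the sets $J=\bigcup_\mu I_{i_\mu}$ and $J'=\bigcup_\nu I_{j_\nu}$ each have at least $10k$ points.

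Choose $3k$ points $\zeta\in J'$, and for each choose a vertical strip whose window contains it. Interpolate a table $F$ whose restrictions $F(\cdot,\zeta)$ agree with the chosen strips. Every line of every $\sigma_\mu$ agrees with $F$ at $3k$ points, so $\sigma_\mu$ is a restriction of $F$. Every line of every $\sigma'_\nu$ then agrees with $F$ on $J$, so $\sigma'_\nu$ is also a restriction of $F$.

The table $F$ therefore passes each test on $h$ windows. By Propositions 1(a) and 2(a), it passes everywhere, and Proposition 1(b) gives $F=F_0$. All the drawn strips are then true, contrary to the definition of $\mathcal P$. ∎

### B.6 Proof of Proposition 3

Let $T$ be the support of $v\neq0$, and take $L=3t_0$. A strip of $T$ shares fewer than $h$ patches with each other strip, so it contains at most $hLQ/B=\rho Q$ heavy patches. Deleting the heavy rows of $Z_0$ can only decrease $\|Z_0v\|_2$. We split the Gram matrix of the remaining rows, restricted to $T$, into three parts.

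First, its diagonal entries are at least $(1-\rho)Q$.

Second, consider distinct true strips. They share no patch if their orientations agree, and exactly one otherwise. In the latter case the entry is $-1$, unless the patch is heavy. Replacing the exceptional entries by $-1$ changes the matrix by a symmetric matrix with absolute row sums at most $\rho Q$, and hence with norm at most $\rho Q$.

Third, all remaining entries have magnitude at most $h$. By Lemma 2, they form a matrix of Frobenius norm at most $\rho Q$.

Let $z_1$ and $z_2$ be the sums of $v$ over the true horizontal and true vertical strips. The three bounds give
$$\|Z_0v\|_2^2\ge(1-3\rho)Q\|v\|_2^2-2z_1z_2\ge(1-3\rho)Q\|v\|_2^2-\tfrac12(\mathbf 1_S^Tv)^2.\tag{8}$$

Put $s_1=|T\cap S|$, $s_2=|T\setminus S|$ and $\pi=s_1/|T|$. The restriction of $\mathbf 1_S-\pi\mathbf 1$ to $T$ has squared norm $s_1s_2/(s_1+s_2)$, which is at most $s\{1-\phi(t)\}$ by (1). Write $\mathbf 1_S^Tv=(\mathbf 1_S-\pi\mathbf 1)^Tv+\pi\mathbf 1^Tv$. The Cauchy–Schwarz inequality yields
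$$(\mathbf 1_S^Tv)^2\le(1+\rho)s\{1-\phi(t)\}\|v\|_2^2+(1+\rho^{-1})(\mathbf 1^Tv)^2.$$
Now $\|Z_1v\|_2^2=\|Z_0v\|_2^2+g(\mathbf 1^Tv)^2$ and $g\ge(1+\rho^{-1})/2$. Also $(1+\rho)s/2\le(1+2\rho)Q$ for large $s$. Combining these facts with (8) proves the proposition. ∎

### B.7 Proof of Theorem 2

Suppose that such an algorithm exists. Set $t_0=\epsilon^{-2}$. By compactness, there is $\rho\in(0,1/10]$ with
$$\phi\big((1-\epsilon)\psi(c)\big)\ge c^2+8\rho\quad\text{for all }c\in[\epsilon,1-\epsilon].\tag{9}$$
Fix $\gamma\in(0,1/2)$. Take a formula with $N$ variables, $M=O_\gamma(N)$ clauses and exactly one solution. After adding a tautological clause for each variable, every variable occurs and $M\ge N$. Let $p=2^{\lceil\gamma N\rceil}$, $s=s(p)$ and $n=n(p)$. All limits are as $N\to\infty$ with $\gamma$ fixed.

**Size of the construction.** Condition 3 gives $D\to\infty$ and $D=O(N^{1/15})$. Thus $k=O(N^{4/15})$ and $k^22^{-m}\to0$, so Propositions 1–2 apply with probability $1-o(1)$. There are at most $2Qq^{15krm}$ candidate strips and $Q^2q^{5r^2m}$ patches. Since
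$$krm\log q=O\{(M/D+D^7)\log D\}=o(N),$$
both numbers are $2^{o(N)}$. For large $N$, we can therefore list $Z_1$ in time $2^{o(N)}$, and it has fewer than $p$ columns.

Extend $Z_1$ to a matrix $Z$ with exactly $p$ columns, giving each new column $Q+g$ ones in rows of its own. The new columns are orthogonal to all others, so the bound in Proposition 3 holds for $Z$. Let $\alpha_0$ be $S$, together with the first new column if $s$ is odd. Then $|\alpha_0|=s$, and by (5) the vector $Z\mathbf 1_{\alpha_0}$ is known.

**Reduction to $n$ observations.** Let $\Gamma$ have $n$ rows of independent random signs. For a fixed subspace of dimension at most $d$, the inequalities
$$(1-\rho)\|z\|_2^2\le n^{-1}\|\Gamma z\|_2^2\le(1+\rho)\|z\|_2^2\tag{10}$$
hold throughout the subspace except with probability $2\exp(C_\rho d-c_\rho n)$, for positive constants $C_\rho,c_\rho$ (Vershynin, 2018, Theorem 4.6.1). Since $s\log p=o(n)$, a union bound gives (10) for all $z=Zv$ with $\|v\|_0\le t_0s$, with probability $1-o(1)$.

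Put $d_j=n^{-1/2}\|\Gamma Ze_j\|_2$, so that $|d_j^2/(Q+g)-1|\le\rho$. Let $X=\Gamma Z\,\mathrm{diag}(d_j^{-1})$, the design presented by the integer matrix $\Gamma Z$. For $t\le t_0$ and $\|v\|_0\le ts$, Proposition 3 and (10) give, for large $N$,
$$n^{-1}\|Xv\|_2^2\ge\frac{(1-\rho)Q}{(1+\rho)(Q+g)}\{\phi(t)-5\rho\}_+\|v\|_2^2\ge\{\phi(t)-8\rho\}\|v\|_2^2 .$$
Since $\psi(c)\le t_0$ for $c\ge\epsilon$, this and (9) prove (4).

Let $d_0=\lceil2Q^{1/2}/3\rceil$. Define $\beta_{0,j}=d_j/d_0$ for $j\in\alpha_0$, and $\beta_{0,j}=0$ otherwise. The nonzero components lie in $[1,2]$ for large $N$, so $(X,\beta_0)\in\mathcal H_p$. Moreover, $X\beta_0=\Gamma Z\mathbf 1_{\alpha_0}/d_0$ is rational and can be computed without knowing the solution.

**Recovery of the assignment.** Run the algorithm on $X$ and $X\beta_0$. With probability at least $\epsilon-o(1)$, its output has size at most $\exp(\sqrt{\log p})$ and contains at least $\log s$ true covariates. Since $h=O\{(\log s)^{1/3}\}$, these include $h$ true strips of one orientation. Their windows cover at least $10k$ points, so they determine $F_0$ by interpolation. Try every $h$-subset of the output and check the resulting assignments. This takes time $\exp(h\sqrt{\log p})N^{O(1)}=2^{o(N)}$.

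The whole procedure takes time $p^{O(1)}$, with an exponent independent of $\gamma$. By Appendix A, this contradicts Condition 4. ∎

### B.8 Proof of Theorem 3

Gaussian errors satisfy Conditions 1–2 for large $c_0$, and $s\lambda^2\to0$ by Condition 3. Part (a) therefore follows from (2)–(3).

Suppose that (b) fails for some estimator. Choose $\epsilon'\in(0,\epsilon/2)$ with $c\in[\epsilon',1-\epsilon']$ and $(1-\epsilon')c^{-2}\ge t$. The class in Theorem 2 with parameter $\epsilon'$ then lies in the present class. Given $X\beta_0$, we can simulate the rounded Gaussian responses in polynomial time, up to total variation error $o(1)$. Run the estimator, and let $\widehat\alpha$ index the $s^2$ components of $\widehat\beta$ of largest magnitude. For large $p$, we have $s^2\le\exp(\sqrt{\log p})$.

If $\mathrm{FS}(\widehat\beta)\le s-\log s$, then the support of $\widehat\beta$ has size at most $2s$ and contains at least $\log s$ true covariates. These all belong to $\widehat\alpha$.

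If $\|\widehat\beta-\beta_0\|_2^2\le(1-\epsilon)\|\beta_0\|_2^2$, then $\|\widehat\beta\|_2\le4s^{1/2}$, and so $|\widehat\beta_j|\le4s^{-1/2}$ outside $\widehat\alpha$. If $\widehat\alpha$ contained fewer than $\log s$ true covariates, we would have
$$\|\widehat\beta-\beta_0\|_2^2\ge(1-4s^{-1/2})^2(\|\beta_0\|_2^2-4\log s)=\{1-o(1)\}\|\beta_0\|_2^2,$$
which is impossible for large $p$.

Thus $\widehat\alpha$ contains at least $\log s$ true covariates with probability at least $\epsilon-o(1)\ge\epsilon'$. This contradicts Theorem 2. ∎

## References

Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: a new characterization of NP. *J. ACM* 45.

Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.* 38.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

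Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* 60.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.* 74.

Chiesa, A., Manohar, P. and Shinkar, I. (2020). On axis-parallel tests for tensor product codes. *Theory Comput.* 16.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Fan, Y. and Lv, J. (2013). Asymptotic equivalence of regularization methods in thresholded parameter space. *J. Amer. Statist. Assoc.* 108. arXiv:1605.03310.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

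Guruswami, V., Lin, B., Ren, X., Sun, Y. and Wu, K. (2024). Parameterized inapproximability hypothesis under exponential time hypothesis. *Proc. STOC*.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*.

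Zheng, Z., Fan, Y. and Lv, J. (2014). High dimensional thresholded regression and shrinkage effect. *J. R. Stat. Soc. B* 76.
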